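# Output Codes That Let a Faulty Network Beat the Clean One: Sharp Risk Bounds under Weight-errors and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Error correcting output codes (ECOCs) protect neural networks against weight-errors, and the existing theory asks how well the faulty network reproduces the clean one. We ask how close the faulty network comes to the *Bayes classifier*, and which codes bring it closest. Train all layers of an infinitely wide ReLU network to zero loss on $N$ samples from the sphere $\mathbb S^d$, $d\ge2$, and then add one draw of Gaussian weight-errors of relative size $\sigma$. For $C$ classes whose probabilities have smoothness $\beta\le2$, we prove that the worst-case excess risk has the exact order

$$\min\Big\{1,\ \sigma^\beta+\frac1{\sqrt{N\sigma^d}}+\sigma\sqrt{\frac{\log C}{D}}+\varepsilon\Big\},$$

where the Hamming distances between codewords range from $(1-\varepsilon)D$ to $D$. Under label noise the clean network is inconsistent for every code, whereas the faulty network can be minimax optimal. The formula identifies the codes for which this happens. The one-hot code suffices exactly when $\beta\le1$. For smoother tasks, the code distance must grow polynomially with the sample size.

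## 1 Introduction

An ECOC assigns a binary codeword to each class and decodes to the nearest codeword [2]. Yu, Jing, Lyu, Wen and Yan [1] used the neural tangent kernel (NTK) to explain why such codes help when hardware corrupts the weights. Their main result gives a condition under which the faulty and clean networks make the same prediction. They also remark that a code cannot repair mistakes that the clean network already makes.

This treats the clean network as the ideal. However, a network trained to zero loss has memorized every wrong label, so reproducing it is not always desirable. We therefore ask three questions: *1) Can the faulty network be more accurate than the clean one? 2) How close to the Bayes risk can it get? 3) Which codes get it there?*

For the first question, errors in the hidden layers blur the learned function at scale $\sigma$, which averages out wrong labels. For the second, the blur can be statistically optimal, but the same errors also add output noise of size $\sigma$. For the third, the code must push this noise below the statistical error without favoring any class.

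**Contributions:**

- We give upper and lower bounds on the excess risk that match up to constants, at every error scale $\sigma\in[0,1]$ and every fixed depth (Theorem 1).
- We show that on every smooth task with label noise, small weight-errors strictly improve the accuracy for large $N$ (Proposition 1 and Corollary 1).
- We give necessary and sufficient conditions for a code to be minimax optimal. They separate one-hot, Hadamard and random codes by powers of $N$ (Corollary 1 and Section 5).

## 2 Related Works

**Error Correction Output Codes** The closest work is [1]. Zhang *et al.* [5] sharpen its decoding condition to the exact radius that preserves a clean decision. Kumoi *et al.* [4] study error exponents in a model of noisy binary classifiers. James and Hastie [3] showed that decoding exact class probabilities always gives the Bayes rule only when the codewords are equidistant. Our term $\varepsilon$ is a quantitative form of their observation.

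**Neural Tangent Kernel** We use the linearization of wide networks [6, 7], Yang's limit theorem at initialization [8], and the idea of counting ReLU sign changes [9]. The Sobolev nature of the clean ReLU kernel is known [10, 11]. Like [11], we study it through Taylor coefficients.

**Interpolation of Noisy Labels** In fixed dimension, regression by interpolation is inconsistent for the Laplace kernel [12] and the ReLU NTK [13]. The usual remedies change the model or the training, for example by early stopping [14] or noise injection [15]. Haas *et al.* [13] modify the kernel or the activation, and their modified kernels attain optimal rates up to a factor $\log^2N$. We keep the standard network and training, lose no logarithm, and prove matching lower bounds for classification.

Smoothing an interpolant is a classical idea in one-dimensional regression [16]. Here it requires control of kernel quadrature weights. The bounds of Karvonen *et al.* [17] depend on the smallest distance between nodes, which is very small for random inputs. Lemma 3 avoids this dependence.

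## 3 Preliminaries

### 3.1 Error Correction Output Codes

A code is a matrix $E\in\{\pm1\}^{n_L\times C}$ with distinct columns $E_c$, where $C\ge2$. An output $f$ is decoded to the class with the nearest codeword, that is, to $\arg\max_c E_c^Tf$. Let $D_{cc'}$ be the Hamming distances between codewords. The *distance* and the *spread* of the code are

$$D=\max_{c,c'}D_{cc'},\qquad \varepsilon=1-\min_{c\ne c'}D_{cc'}/D.$$

The code is *equidistant* if $\varepsilon=0$.

### 3.2 Neural Tangent Kernel

Let $L\ge2$ and let $\phi$ be the ReLU. The network has hidden width $n$ and is defined by

$$z_1=W_1x+b_1,\qquad z_{l+1}=n^{-1/2}W_{l+1}\phi(z_l)+b_{l+1},\qquad f(x;\theta)=z_L\in\mathbb R^{n_L}.$$

The initial parameters $\theta_0$ are independent standard Gaussians. All parameters are trained by gradient descent on $\frac12\sum_{i\le N}|f(x_i;\theta)-E_{y_i}|_2^2$, with a fixed step size at most $1/(4N)$ and the convention $\phi'(0)=0$. Let $\theta^*$ be the limit, or $\theta_0$ if there is none.

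Write $\mathcal K$ for the NTK, $\mathcal H$ for its reproducing kernel Hilbert space, and $X=(x_1,\dots,x_N)$. The minimum-norm interpolant of a function $g$ is

$$\mathcal Ig=\sum_ig(x_i)\ell_i,\qquad (\ell_i(x))_{i\le N}=\mathcal K(X,X)^{-1}\mathcal K(X,x).$$

For functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\mathbb S^d$. We set $\|g\|_{H^t}^2=\sum_k(1+k)^{2t}\|P_kg\|_2^2$, where $P_k$ projects onto spherical harmonics of degree $k$. Vector norms are written $|\cdot|_p$.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *The $N\ge2$ training pairs and the test pair are i.i.d. The inputs lie on $\mathbb S^d$, $d\ge2$, with a density bounded above and away from zero.*

**Assumption 2.** *The class probabilities $\eta_c(x)=\Pr(y=c\mid x)$ belong to*

$$\mathcal F_\beta=\Big\{\eta:\ \sum_c\|\eta_c\|_{H^\beta}\le M\Big\},\qquad 0<\beta\le2,\quad M\ge2.$$

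**Assumption 3.** *The code satisfies $\varepsilon^2\log C\le\Lambda$.*

Assumption 3 admits every code when $C$ is bounded, and every $C$ when the code is equidistant. Constants in $\lesssim$ and $\asymp$ depend only on $d,L,\beta,M,\Lambda$ and the density bounds.

The *excess risk* $\mathcal R(\eta)$ is the probability of a wrong prediction minus the Bayes risk. The probability is over the data, the initialization and the weight-errors. As in [1], we let $n\to\infty$ with the sample and the code fixed. Lemma 2 implies that this limit exists.

### 4.2 Limits of ECOCs without Weight-errors

Call $\eta$ *noisy* if, on a set of positive measure, the most likely class is unique and has probability less than one.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\eta$ be noisy. There is $\gamma_\eta>0$ such that, for all large $N$ and every code, the clean network has $\mathcal R(\eta)\ge\gamma_\eta$.*

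### 4.3 Risk of ECOCs with Weight-errors

#### 4.3.1 Weight-error Model

The faulty network has parameters $\theta^*+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector and $0\le\sigma\le1$. Each weight and bias thus receives an error proportional to its initial scale, as in the proof of Theorem 1 of [1]. There is no retraining and no averaging over draws of $\xi$.

Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$, so that $\kappa_1'=\kappa_0$. For $u=x^Tx'$, define

$$\alpha_1^2=1+\sigma^2,\quad \alpha_{l+1}^2=(1+\sigma^2)\frac{1+\alpha_l^2}2,\qquad q_1=\frac{1+u}{2\alpha_1},\quad q_{l+1}=\frac{1+\alpha_l\kappa_1(q_l)}{2\alpha_{l+1}},$$

$$\mathcal K_\sigma(u)=\frac1{\alpha_L}\sum_{l=1}^L2\alpha_lq_l\prod_{j=l}^{L-1}\frac{\kappa_0(q_j)}2.\tag{1}$$

Then $\mathcal K_0=\mathcal K$ and $1/\alpha_L\le\mathcal K_\sigma<4$. Let $\lambda_k(F)$ be the eigenvalue of the kernel $F(x^Tx')$ on harmonics of degree $k$, and set

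$$\pi_k=\lambda_k(\mathcal K_\sigma)/\lambda_k(\mathcal K),\qquad S_\sigma=\sum_k\pi_kP_k.$$

#### 4.3.2 Matching Risk Bounds

The first two lemmas show that weight-errors apply a low-pass filter to the interpolant and add Gaussian noise.

**Lemma 1** (Filter). *We have $\lambda_k(\mathcal K)\asymp(1+k)^{-d-1}$. Moreover, for a constant $\gamma>0$,*

$$0\le\pi_k\le1,\qquad 1-\pi_k\lesssim\sigma^2(1+k)^2,\qquad \pi_k\lesssim e^{-\gamma\sigma k}.$$

**Lemma 2** (Faulty output). *Fix distinct inputs $x_1,\dots,x_N,x$ and the training labels. As $n\to\infty$, training reaches zero loss with probability tending to one, and*

$$\frac{f(x;\theta^*+\sigma\xi)}{\alpha_L}\ \Rightarrow\ \sum_i\omega_i(x)E_{y_i}+\tau(x)U,\qquad \omega_i=S_\sigma\ell_i,\quad U\sim\mathcal N(0,I_{n_L}).$$

*Here $\tau(x)^2=\operatorname{Var}\big(\tilde G(x)-\sum_i\omega_i(x)G(x_i)\big)$, where $G$ and $\tilde G$ are the joint Gaussian limits of one coordinate of $f(\cdot;\theta_0)$ and $f(\cdot;\theta_0+\sigma\xi)/\alpha_L$. We have $\tau(x)>0$ and $\tau(x)\ge\sigma/\alpha_L$.*

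The filter helps only if interpolation does not move label noise into low frequencies. The next lemma rules this out.

**Lemma 3** (Stability). *Under Assumption 1, every $g\in L^2$ satisfies $\mathbb E\sum_i\langle g,\ell_i\rangle^2\lesssim\|g\|_2^2/N$.*

**Theorem 1** (Risk of a code). *Under Assumptions 1–3, for all $\sigma\in[0,1]$,*

$$\sup_{\eta\in\mathcal F_\beta}\mathcal R(\eta)\ \asymp\ \min\Big\{1,\ \sigma^\beta+\frac1{\sqrt{N\sigma^d}}+\sigma\sqrt{\frac{\log C}D}+\varepsilon\Big\}.\tag{2}$$

*Every learning rule has worst-case excess risk $\gtrsim r_N:=N^{-\beta/(2\beta+d)}$.*

**Remark 1.** The four terms come from blurring the class probabilities, label noise that survives the blur, output noise that survives decoding, and unequal distances between codewords. The second term *decreases* as the weight-errors grow. At $\sigma=0$, the right side of (2) is 1.

**Corollary 1** (Main result). *Let Assumptions 1–3 hold.*

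1. *For every noisy $\eta$ there is $\sigma_0>0$ with the following property. For every fixed $\sigma\in(0,\sigma_0]$ and all large $N$, the faulty network with any equidistant code has smaller risk than the clean network with any code.*
2. *A sequence of codes and error scales attains the minimax rate $r_N$ if and only if*
$$\sigma\asymp N^{-\frac1{2\beta+d}},\qquad \varepsilon=O(r_N),\qquad D=\Omega\big(N^{\frac{2(\beta-1)}{2\beta+d}}\log C\big).$$
3. *For a given code, the smallest worst-case excess risk over $\sigma\in[0,1]$ has order*
$$\min\Big\{1,\ r_N+N^{-\frac1{d+2}}\Big(\frac{\log C}D\Big)^{\frac d{2d+4}}+\varepsilon\Big\}.$$

**Remark 2.** The guarantee of [1] depends on distance normalized by code length. The risk depends on the unnormalized distance. Hadamard codes of all lengths have the same normalized distance, but their rates differ.

## 5 ECOC Constructions

Fix $C\ge3$ and $1<\beta\le2$. Corollary 1 gives the following for five families considered in [1].

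| Code | $D$ | $\varepsilon$ | Order of the length needed for rate $r_N$ |
|---|---|---|---|
| One-hot, with entries $\pm1$ | $2$ | $0$ | Unattainable: best rate is $N^{-1/(d+2)}$ |
| Repetition | $2n_L/C$ | $0$ | $N^{2(\beta-1)/(2\beta+d)}$ |
| Hadamard | $n_L/2$ | $0$ | $N^{2(\beta-1)/(2\beta+d)}$ |
| Random, on average | $\asymp n_L$ | $\asymp n_L^{-1/2}$ | $N^{2\beta/(2\beta+d)}$ |
| Hadamard with complementary pairs | $n_L$ | $1/2$ | Unattainable: worst-case risk is $\asymp1$ |

For random codes we condition on distinct codewords. Their spread has the stated order because differences such as $D_{12}-D_{13}$ are, before this conditioning, sums of $n_L$ i.i.d. centered terms.

Since $D\le n_L$, Hadamard codes are the shortest optimal codes up to a constant factor. The last row is Method 2 of [1]. It is a worst-case statement, so it does not conflict with the gains measured there on particular datasets.

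## 6 Conclusion

The accuracy of the clean network is not an upper limit for a faulty one. Weight-errors remove memorized label noise, and the output code removes the noise that they add. Formula (2) gives the exact order of the resulting risk and determines which codes are optimal.

## A Supplementary Material

### A.1 Proofs for Theoretical Results

Set $h=N^{-1/d}$ and $s=(d+1)/2$. The letter $\gamma$ denotes positive constants that may change from line to line. Distances on the sphere are geodesic. Let $\delta(x)=\operatorname{dist}(x,X)$ and $\bar h=\max_x\delta(x)$, and let $\delta_i$ be the distance from $x_i$ to the other training inputs.

A cap of radius $r\le\pi$ has probability $\asymp r^d$. Hence $\Pr(\delta(x)>r)\le e^{-\gamma Nr^d}$ and $\Pr(\delta_i\le r\mid x_i)\lesssim Nr^d$. With a union bound over a net, and since $d\ge2$, this gives for each fixed $p>0$

$$\mathbb E\delta(x)\lesssim h,\qquad \mathbb E[\bar h^p\mid x_i]\lesssim h^p(\log N)^{p/d},\qquad \mathbb E[\delta_i^{-3/2}\mid x_i]\lesssim h^{-3/2}.\tag{3}$$

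#### A.1.1 Proof of Lemma 1

*Comparison of kernels.* Write $F\ll F'$ if all Taylor coefficients of $F'-F$ at zero are nonnegative, and let $q_l^0$ be $q_l$ at $\sigma=0$. Both $\kappa_0$ and $\kappa_1$ have nonnegative coefficients summing to one. Also $1\le\alpha_1\le\dots\le\alpha_L=1+O(\sigma^2)$. Induction gives $0\ll q_l(u)\ll q_l^0(u/\alpha_1)$, so

$$0\ll\mathcal K_\sigma(u)\ll\mathcal K(u/\alpha_1)\ll\mathcal K(u).\tag{4}$$

On $[0,1]$ we have $1/2\le\kappa_1'\le1$. Thus $1-q_l^0\asymp1-u$ and $0\le q_l^0-q_l\lesssim\sigma^2$ for $u\in[0,1]$. The function $\kappa_0$ is $\frac12$-Hölder and satisfies $\kappa_0'(t)\le(1-t)^{-1/2}$ on $[0,1)$. Therefore, for $u\in[0,1]$,

$$\mathcal K(1)-\mathcal K(u)\lesssim\sqrt{1-u},\qquad \mathcal K(u)-\mathcal K_\sigma(u)\lesssim\min\Big\{\sigma,\frac{\sigma^2}{\sqrt{1-u}}\Big\}.\tag{5}$$

For $J=1,2,4,\dots$, let $[F]_J$ be the sum of the coefficients of $u^j$ in $F$ over $J\le j+1<2J$. Evaluating (5) at $u=1-1/(2J)$ and using (4) gives

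$$[\mathcal K]_J\lesssim J^{-1/2},\qquad[\mathcal K-\mathcal K_\sigma]_J\lesssim\sigma^2J^{1/2},\qquad[\mathcal K_\sigma]_J\lesssim J^{-1/2}e^{-\gamma\sigma^2J}.\tag{6}$$

*Upper bounds.* By the Funk–Hecke and Rodrigues formulas, $\lambda_k(u^j)$ vanishes unless $j-k$ is even and nonnegative. In that case, with $i=(j+k)/2$,

$$\lambda_k(u^j)=2^{-j}\binom ji\frac{\Gamma(s)\,i!}{\Gamma(i+s)}.$$

Stirling's formula gives $\lambda_k(u^j)\lesssim(1+j)^{-d/2}e^{-\gamma k^2/(1+j)}$. It also gives $\lambda_k(u^j)\gtrsim(1+j)^{-d/2}$ when $j\ge k^2$ and $j-k$ is even.

For $p>0$ we have $\sum_JJ^{-p}e^{-\gamma k^2/J}\lesssim(1+k)^{-2p}$. Combining this with (6) and $\sigma^2J+k^2/J\ge2\sigma k$ yields

$$\lambda_k(\mathcal K)\lesssim(1+k)^{-d-1},\quad\lambda_k(\mathcal K-\mathcal K_\sigma)\lesssim\sigma^2(1+k)^{1-d},\quad\lambda_k(\mathcal K_\sigma)\lesssim e^{-\gamma\sigma k}(1+k)^{-d-1}.$$

All three eigenvalues are nonnegative by (4).

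*Lower bound.* The term $l=1$ of (1) shows that $\gamma\kappa_0(\frac{1+u}2)\ll\mathcal K$. All coefficients of $\kappa_0(\frac{1+u}2)$ are positive, and its derivative is $\pi^{-1}((1-u)(3+u))^{-1/2}$. By Darboux's method, its $j$-th coefficient is $\asymp(1+j)^{-3/2}$. Summing over $j\ge k^2$ gives $\lambda_k(\mathcal K)\gtrsim(1+k)^{-d-1}$. ∎

We record the consequences used below. First, $\mathcal H=H^s$ with equivalent norms, and $0\preceq S_\sigma\preceq I$ on both $L^2$ and $\mathcal H$. The harmonics of degree $k$ have dimension $\asymp(1+k)^{d-1}$, so

$$\|S_\sigma\|_{\rm HS}^2\lesssim\sigma^{-d},\qquad\|g-S_\sigma g\|_2\lesssim\sigma^t\|g\|_{H^t}\quad(0<t\le2).\tag{7}$$

Second, $\|(I-S_\sigma)\mathcal K(x,\cdot)\|_{\mathcal H}^2\le\mathcal K(1)-\mathcal K_\sigma(1)$. The reproducing property and (5) then give

$$|g(x)-g(x')|\lesssim\operatorname{dist}(x,x')^{1/2}\|g\|_{\mathcal H},\qquad|g(x)-S_\sigma g(x)|\lesssim\sigma^{1/2}\|g\|_{\mathcal H}.\tag{8}$$

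Third, the kernel $\Sigma=2q_L^0$ satisfies $\Sigma'=\prod_{l<L}\frac12\kappa_0(q_l^0)\ll\mathcal K$. Hence $[\Sigma]_J\lesssim J^{-3/2}$ and

$$\lambda_k(\Sigma)\lesssim(1+k)^{-d-3}.\tag{9}$$

Both $\mathcal K$ and $\Sigma$ have only positive Taylor coefficients, so they are strictly positive definite.

#### A.1.2 Proof of Lemma 2

*Initialization.* We use the Master Theorem of [8] in the following form. Consider finitely many vectors in $\mathbb R^n$, built from Gaussian vectors with i.i.d. coordinates by polynomially bounded coordinatewise maps and by multiplication with independent $\mathcal N(0,1/n)$ matrices. Transposes may occur only in back-propagation from independent, centered output weights that the hidden layers do not use. Then the coordinate average of any polynomially bounded function of these vectors converges almost surely to its expectation under the following law. Products with the same matrix are jointly centered Gaussian, with covariances equal to the limiting normalized inner products of their inputs. Products with different matrices are independent, and a transpose counts as a different matrix.

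This applies jointly at $\theta_0$ and $\tilde\theta_0=\theta_0+\sigma\xi$, since a product with a perturbed matrix is a linear combination of products with two independent matrices. The pre-activations in layer $l$ have limiting variances $2$ and $2\alpha_l^2$, and correlation $q_l$. Passing backward through the activation of layer $j$ multiplies the cross inner product by $\kappa_0(q_j)/2$.

Let $J_0$ be the Jacobian on $X$ at $\theta_0$, and let $\tilde J$ be the Jacobian at $x$ and $\tilde\theta_0$. Summing over layers gives

$$J_0J_0^T\to\mathcal K(X,X)\otimes I,\qquad\tilde JJ_0^T\to\alpha_L\mathcal K_\sigma(x,X)\otimes I.\tag{10}$$

Given the hidden layers, the outputs at $\theta_0$ and $\tilde\theta_0$ are jointly Gaussian and independent across output coordinates. Their covariances converge. This defines $(G,\tilde G)$, and

$$\operatorname{Cov}(G(x),G(x'))=\Sigma(x^Tx'),\qquad\mathbb E(\tilde G(x)-G(x))^2=4(1-q_L(1))\lesssim\sigma^2.\tag{11}$$

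*Stability of the Jacobian.* Fix an input, a radius $R$ and $\theta\in\{\theta_0,\tilde\theta_0\}$. We claim that the Jacobian changes by $o(1)$ in probability, uniformly over $|\theta'-\theta|_2\le R$.

With probability tending to one, the operator norms of the $W_l$ and the norms $|z_l|_2$ are $O(\sqrt n)$. Forward induction gives $|z_l'-z_l|_2=O(1)$. For any $t>0$, a unit can change sign only if its pre-activation is at most $t$ in absolute value or moves by more than $t$. These two cases cover fractions $O(t)+o(1)$ and $O(1/(nt^2))$ of the units. So only $o(n)$ units change sign, uniformly in $\theta'$.

Let $v_l$ be the gradient of one output with respect to $\phi(z_l)$ at $\theta$. The Master Theorem gives $|v_l|_4^4=O(1/n)$. By Cauchy–Schwarz, the restriction of $v_l$ to the units that change sign has norm $o(1)$. Backward induction now shows that the gradient with respect to each $z_l$ changes by $o(1)$. The parameter gradients are outer products of these gradients with $(x,1)$ or $(\phi(z_{l-1})/\sqrt n,1)$, which proves the claim.

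*Training.* Let $\zeta$ be the step size, $e_t$ the stacked residual, and $\lambda>0$ the least eigenvalue of $\mathcal K(X,X)$. The largest eigenvalue is less than $4N$. Since $e_0$ is bounded in probability, it suffices to work on the event $|e_0|_2\le R_0$.

We have $e_{t+1}=(I-\zeta\bar J_tJ_t^T)e_t$, where $\bar J_t$ is the average Jacobian along the step. While the path stays in the ball of radius $R$ about $\theta_0$, the claim and (10) give $|e_{t+1}|_2\le(1-\zeta\lambda/2)|e_t|_2$. Step $t$ has length at most $3\zeta\sqrt N|e_t|_2$. Taking $R=6\sqrt NR_0/\lambda$, induction shows that the path stays in the ball and converges to zero loss.

The displacement $\Delta=\theta^*-\theta_0$ therefore satisfies $\Delta=-\zeta J_0^T\sum_te_t+o(1)$ and $e_0+J_0\Delta=o(1)$. Hence $\Delta=-J_0^T(J_0J_0^T)^{-1}e_0+o(1)$. Applying the claim at $\tilde\theta_0$ and using (10),

$$f(x;\tilde\theta_0+\Delta)=f(x;\tilde\theta_0)+\alpha_L\sum_i\big[\mathcal K(X,X)^{-1}\mathcal K_\sigma(X,x)\big]_i\big(E_{y_i}-f(x_i;\theta_0)\big)+o(1).$$

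The bracket equals $\omega_i(x)$ because $S_\sigma\mathcal K(x_j,\cdot)=\mathcal K_\sigma(x_j,\cdot)$. This gives the stated limit. The independent error in the output bias gives $\tau\ge\sigma/\alpha_L$. For $\sigma=0$, strict positive definiteness of $\Sigma$ gives $\tau>0$. ∎

Since $\tau>0$, decoding ties have probability zero in the limit. By dominated convergence, $\mathcal R(\eta)$ exists and can be computed from the limiting output.

#### A.1.3 Auxiliary Inequalities

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. A *bump of radius $\rho$* at $x$ is the function $\chi(\operatorname{dist}(\cdot,x)/\rho)$. The three parts of the next lemma adapt arguments from [12], [20] and [19], respectively.

**Lemma 4.** *There is a constant $A\ge1$ such that the following hold for every nonempty finite set $X$.*

*(a) Let $\chi_i$ be a bump at $x_i$ of radius $\rho_i\le\min(1,\delta_i)$. For $0\le t\le2d$,*
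$$\Big\|\sum_iv_i\chi_i\Big\|_{H^t}^2\lesssim\sum_iv_i^2\rho_i^{d-2t}.$$

*(b) Every $g\in\mathcal H$ satisfies $\|g\|_2^2\lesssim\bar h^d\sum_ig(x_i)^2+\bar h^{d+1}\|g\|_{\mathcal H}^2$.*

*(c) If $g\in\mathcal H$ vanishes on $X$ and $0<\rho\le1$, then*

$$\int_{\delta\le\rho}\frac{g^2}{\delta^2}\lesssim\rho^{-2}\int_{\delta\le A\rho}g^2+\rho^{d-1}\|g\|_{\mathcal H}^2.$$

*Proof.* (a) For $t=0$ and $t=2d$, use the disjointness of the bumps and the bound $O(\rho_i^{-j})$ on their derivatives of order $j$. Interpolation between weighted $\ell^2$ spaces gives the other values of $t$.

For (b) and (c), treat each hemisphere in a stereographic chart. On a fixed large ball in the chart, distances, volumes and Sobolev norms change by bounded factors. Let $|g|_{s,Q}$ be the Sobolev–Slobodeckij seminorm on a cube $Q$. Over cubes of bounded overlap in that ball, its squares sum to $O(\|g\|_{\mathcal H}^2)$. Rescaling a cube of side $\rho$ to side 1 multiplies its square by $\rho^{2s-d}=\rho$. On a unit cube, Sobolev embedding gives

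$$\|g\|_{C^{1/2}(Q)}+\|\nabla g\|_{L^{2d}(Q)}\lesssim\|g\|_{L^2(Q)}+|g|_{s,Q}.\tag{12}$$

(b) The claim is trivial unless $\bar h$ is small. Use a grid of cubes of side $\asymp k\bar h$, each divided into $k^d$ subcubes that all contain a point of $X$. After rescaling, (12) gives

$$\|g\|_{L^2(Q)}^2\le2k^{-d}\sum_{x_i\in Q}g(x_i)^2+O(1/k)\big(\|g\|_{L^2(Q)}^2+|g|_{s,Q}^2\big).$$

Take $k$ to be a large constant and absorb the $L^2$ term on the right. Then undo the rescaling and sum over cubes.

(c) Use a grid of cubes whose side is a suitable constant times $\rho$, and rescale to side 1. Suppose $x\in Q$ and $\delta(x)\le1$. The closed ball of radius $\delta(x)$ about $x$ lies in the tripled cube $3Q$ and contains a zero of $g$. Morrey's inequality with $p=3d/2$ gives

$$|g(x)|/\delta(x)\lesssim\big(\mathcal M(|\nabla g|^p\mathbf 1_{3Q})(x)\big)^{1/p},$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. It is bounded on $L^{4/3}$, so Hölder's inequality and (12) give

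$$\int_{Q\cap\{\delta\le1\}}g^2/\delta^2\lesssim\|\nabla g\|_{L^{2d}(3Q)}^2\lesssim\|g\|_{L^2(3Q)}^2+|g|_{s,3Q}^2.$$

If $Q$ meets $\{\delta\le1\}$, then $\delta\le1+2\sqrt d$ on $3Q$. Undo the rescaling and sum over these cubes. ∎

By (a) and the minimum-norm property,

$$\Big\|\sum_iv_i\ell_i\Big\|_{\mathcal H}^2\lesssim\sum_iv_i^2/\delta_i.\tag{13}$$

**Lemma 5.** *For $0<t\le s$ and a fixed $g\in H^t$, we have $\mathbb E\|\mathcal Ig-g\|_2^2\lesssim h^{2t}(\log N)^2\|g\|_{H^t}^2$.*

*Proof.* Let $\|g\|_{H^t}=1$. Write $g=g_1+g_2$, where $g_1$ contains the degrees at most $1/h$. Then $\|g_1\|_{\mathcal H}^2\lesssim h^{2t-d-1}$ and $\|g_2\|_2^2\le h^{2t}$. The function $\mathcal Ig-g_1=(\mathcal Ig_1-g_1)+\mathcal Ig_2$ takes the value $g_2(x_i)$ at $x_i$. By Lemma 4(b) and (13),

$$\|\mathcal Ig-g_1\|_2^2\lesssim\bar h^{d+1}\|g_1\|_{\mathcal H}^2+\sum_ig_2(x_i)^2\big(\bar h^d+\bar h^{d+1}/\delta_i\big).$$

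By (3) and Hölder's inequality, the last factor has conditional mean $\lesssim(\log N)^2/N$ given $x_i$. Taking expectations proves the lemma. ∎

Since $\min(\beta,s)/d>\beta/(2\beta+d)$, Lemma 5 implies

$$\mathbb E\|\mathcal Ig-g\|_2^2\lesssim r_N^2\|g\|_{H^\beta}^2.\tag{14}$$

#### A.1.4 Proof of Lemma 3

Let $\|g\|_2=1$ and $w_i=\langle g,\ell_i\rangle$. Let $\Gamma_j$ be the reproducing kernel of the subspace of $\mathcal H$ that vanishes at $x_1,\dots,x_j$. We also write $\Gamma_j$ for its integral operator. Then

$$\|\Gamma_jg\|_{\mathcal H}^2=\langle g,\Gamma_jg\rangle,\qquad|\langle g,\psi-\mathcal I\psi\rangle|\le\langle g,\Gamma_Ng\rangle^{1/2}\|\psi\|_{\mathcal H}\quad(\psi\in\mathcal H).$$

For $j\ge1$ we have $\Gamma_j(x,x)\asymp\operatorname{dist}(x,\{x_1,\dots,x_j\})$. The upper bound follows from (8), and the lower bound from a single bump at $x$.

*Step 1: the mean residual kernel.* This step follows the analysis of randomly pivoted Cholesky [18]. Adding one input gives

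$$\langle g,(\Gamma_j-\Gamma_{j+1})g\rangle=\frac{(\Gamma_jg)(x_{j+1})^2}{\Gamma_j(x_{j+1},x_{j+1})}.$$

Let $\bar\Gamma_j=\mathbb E\Gamma_j$, so that $\bar\Gamma_j(x,x)\lesssim(j+1)^{-1/d}$. Condition on $x_{j+1}$ and use $\mathbb E[Y^2/Y']\ge(\mathbb EY)^2/\mathbb EY'$ for $Y'>0$. Since $g$ is arbitrary and the density is bounded below,

$$0\preceq\bar\Gamma_{j+1}\preceq\bar\Gamma_j-t_j\bar\Gamma_j^2,\qquad t_j=\gamma(j+1)^{1/d}.$$

The inequality $\lambda-t\lambda^2\le\lambda/(1+t\lambda)$ gives $\|\bar\Gamma_{j+1}\|^{-1}\ge\|\bar\Gamma_j\|^{-1}+t_j$. Therefore

$$\mathbb E\langle g,\Gamma_Ng\rangle\le\mathbb E\langle g,\Gamma_{N-1}g\rangle\lesssim h^{d+1}.\tag{15}$$

*Step 2: a weighted bound.* Let $\rho_i=\min(\delta_i,h)$ and $T=\sum_iw_i^2\rho_i$. Put $\psi=\sum_iw_i\rho_i\chi_i$, where $\chi_i$ is the bump of radius $\rho_i$ at $x_i$. By Lemma 4(a), $\|\psi\|_{\mathcal H}^2\lesssim T$ and $\|\psi\|_2^2\lesssim h^{d+1}T$. Hence

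$$T=\langle g,\mathcal I\psi\rangle\lesssim\big(h^{(d+1)/2}+\langle g,\Gamma_Ng\rangle^{1/2}\big)\sqrt T.$$

By (15), $\mathbb ET\lesssim h^{d+1}$. Exchangeability gives $\mathbb E[w_N^2\rho_N]\lesssim h^{2d+1}$.

*Step 3: removing the weight.* Let $\varphi=\Gamma_{N-1}g$. In this step, $\delta$ denotes the distance to the first $N-1$ inputs. We have $\ell_N=\Gamma_{N-1}(x_N,\cdot)/\Gamma_{N-1}(x_N,x_N)$, so $|w_N|\asymp|\varphi(x_N)|/\delta(x_N)$. Integrating over $x_N$ turns Step 2 into

$$\mathbb E\int\varphi^2\,\frac{\min(\delta,h)}{\delta^2}\lesssim h^{2d+1}.$$

In particular,

$$\mathbb E\int_{\delta>h}\varphi^2/\delta^2\lesssim h^{2d},\qquad\mathbb E\int_{\delta\le Ah}\varphi^2\lesssim h^{2d+2}.$$

The function $\varphi$ vanishes at the first $N-1$ inputs, and $\mathbb E\|\varphi\|_{\mathcal H}^2\lesssim h^{d+1}$ by (15). Lemma 4(c) now gives $\mathbb E\int_{\delta\le h}\varphi^2/\delta^2\lesssim h^{2d}$. Thus $\mathbb Ew_N^2\lesssim h^{2d}=N^{-2}$, and exchangeability completes the proof. ∎

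#### A.1.5 Proof of Theorem 1

Define $B_{cc}=0$ and $B_{cc'}=1-D_{cc'}/D\in[0,\varepsilon]$ for $c\ne c'$. Then $E^TE=(n_L-2D)\mathbf 1\mathbf 1^T+2D(I+B)$. By Lemma 2, the prediction $\hat c$ maximizes the scores

$$Z_c=\big((I+B)\hat p\big)_c+\nu_c,\qquad\hat p_c=\sum_{i:\,y_i=c}\omega_i(x),\qquad\nu_c=\frac{\tau(x)}{2D}(E_c-E_1)^TU.$$

Given the data and $x$, the vector $\nu$ is centered Gaussian, with $\nu_1=0$ and $\operatorname{Var}(\nu_c-\nu_{c'})=\tau^2D_{cc'}/D^2$. The excess risk is $\mathcal R(\eta)=\mathbb E[\max_c\eta_c(x)-\eta_{\hat c}(x)]$. Put $V=(N\sigma^d)^{-1/2}$, and note that $r_N\le\max(\sigma^\beta,V)$.

**Upper bound.** If $\sigma<h$, then $V>1$ and there is nothing to prove. Assume $\sigma\ge h$. Applying Lemma 3 to each member of an orthonormal basis of harmonics, and then using (7), gives

$$\mathbb E|\omega(x)|_2^2\lesssim\mathbb E\sum_i\|S_\sigma\ell_i\|_2^2\lesssim\|S_\sigma\|_{\rm HS}^2/N\lesssim V^2.\tag{16}$$

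Let $\bar p=S_\sigma\mathcal I\eta(x)$, the mean of $\hat p$ given the inputs. By (7) and (14), $\mathbb E|\bar p-\eta(x)|_1\lesssim\sigma^\beta+r_N$.

Given the inputs, the labels are independent, so $|\hat p-\bar p|_2^2$ has conditional mean at most $|\omega|_2^2$. By Hoeffding's lemma, each coordinate of $B(\hat p-\bar p)$ is sub-Gaussian with parameter $\varepsilon|\omega|_2$. The largest absolute coordinate therefore has conditional mean $\lesssim\varepsilon\sqrt{\log C}\,|\omega|_2\lesssim|\omega|_2$, by Assumption 3. Together these bounds give

$$\mathbb E\big|(I+B)(\hat p-\eta(x))\big|_\infty\lesssim\sigma^\beta+V.\tag{17}$$

To bound $\tau$, write

$$\tilde G-S_\sigma\mathcal IG=(\tilde G-G)+(G-S_\sigma G)+S_\sigma(G-\mathcal IG).$$

The process $G$ is independent of $X$, and $\mathbb E\|G\|_{H^{5/4}}^2\lesssim1$ by (9). Apply (11) to the first term, (7) with $t=1$ to the second, and Lemma 5 with $t=5/4$ to the third. This gives

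$$\mathbb E\tau(x)^2\lesssim\sigma^2+h^{5/2}(\log N)^2\lesssim\sigma^2.\tag{18}$$

Hence $\mathbb E|\nu|_\infty\lesssim\sigma\sqrt{\log C/D}$. Finally, $|B\eta|_\infty\le\varepsilon$ and $\mathcal R(\eta)\le2\,\mathbb E|Z-\eta(x)|_\infty$. The upper bound follows.

**Lower bound.** Let $\mathcal R^*=\sup_\eta\mathcal R(\eta)$, and number the classes so that $D_{12}=D$. Any function $m$ with $|m|\le1$ and $\|m\|_{H^\beta}\le1$ defines a task in $\mathcal F_\beta$ by $\eta_1=(1+m)/2$ and $\eta_2=(1-m)/2$. For this task,

$$Z_1-Z_2=\sum_i\omega_i(x)Y_i-\nu_2.\tag{19}$$

Given the inputs, the $Y_i=\pm1$ are independent with means $m(x_i)$, and $\nu_2\sim\mathcal N(0,\tau^2/D)$ is independent of them.

For $\rho\le1$, place bumps $\chi_j$ of radius $\rho$ on a maximal $\rho$-separated set. There are $\asymp\rho^{-d}$ of them. By Lemma 4(a), every *signed sum* $\psi=\sum_j\pm\chi_j$ has $\|\psi\|_{H^\beta}\lesssim\rho^{-\beta}$.

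*Step 1: the minimax bound.* This is the standard Assouad argument; see [21]. Take $\rho=N^{-1/(2\beta+d)}$ and $m=\gamma\rho^\beta\psi$ with $\gamma$ small. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $\lesssim\gamma^2N\rho^{2\beta+d}=\gamma^2$. So, on average over the signs, any rule misses the Bayes class with probability $\gtrsim1$ at each point where $|\psi|=1$. These points have measure $\gtrsim1$, and each miss costs $\gtrsim\rho^\beta=r_N$. This proves the last claim of the theorem, and in particular $\mathcal R^*\gtrsim r_N$.

*Step 2: $\mathcal R^*\gtrsim\min(1,V)+\sigma/\sqrt D$.* We first show that

$$|\omega(x)|_2\gtrsim\min(1,V)\quad\text{with probability at least }1/2.\tag{20}$$

Let $\rho=A_1\max(\sigma,h)$ for a large constant $A_1$, so that $\min(1,V)\asymp(N\rho^d)^{-1/2}$. Suppose $\rho\le1$, and let $\psi$ be the bump of radius $\rho$ at $x$. By Lemma 4(a) and (8),

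$$\Big|\sum_i\omega_i(x)\psi(x_i)-1\Big|=|S_\sigma\mathcal I\psi(x)-\psi(x)|\lesssim\sqrt{(\sigma+\delta(x))/\rho}.$$

By Markov's inequality, with probability at least $1/2$ we have both $\delta(x)\lesssim h$ and $\sum_i\psi(x_i)^2\lesssim N\rho^d$. For large $A_1$, the left side above is then at most $1/2$, and Cauchy–Schwarz gives (20). If $\rho>1$, use $\mathcal K(X,X)\omega=\mathcal K_\sigma(X,x)$. The matrix has norm at most $4N$ and the entries on the right are at least $1/\alpha_L$. So $|\omega|_2\gtrsim N^{-1/2}$, which again gives (20).

Now take $m\equiv t\in(0,1/2]$ and condition on the inputs. The mean of (19) is $t\,S_\sigma\mathcal I1(x)=O(t)$, because both operators are contractions on $\mathcal H$. Let $T$ be the centered part of (19), with standard deviation $v$. On the event (20), $v\gtrsim\min(1,V)+\sigma/\sqrt D$.

Independence gives $\mathbb ET^4\lesssim v^4$. So the negative part of $T$ has mean $\frac12\mathbb E|T|\gtrsim v$, and the Paley–Zygmund inequality gives $\Pr(T\le-\gamma v)\gtrsim1$. Choose $t$ to be a small constant times $\min(1,V)+\sigma/\sqrt D$. Then $Z_1<Z_2$ with probability $\gtrsim1$, at a cost of at least $t$.

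This proves the lower bound when $\sigma<h$. From now on $\sigma\ge h$, so $V\le1$ and (16)–(18) apply.

The remaining steps share one argument. Suppose that, with probability $\gtrsim1$, some *reference scores* put another class ahead of the Bayes class by $\gtrsim t$, and missing the Bayes class costs $\gtrsim t$. Suppose also that the actual lead differs from the reference lead by $O(\mathcal R^*)$ in mean absolute value. Markov's inequality then gives $\mathcal R^*\ge\gamma t-O(\mathcal R^*)$, and so $\mathcal R^*\gtrsim t$.

*Step 3: $\mathcal R^*\gtrsim\sigma^\beta$.* Take a signed sum $\psi$ with $\rho=\sigma/A_2$, where $A_2\ge1$. For independent uniform signs, orthogonality of the bumps gives

$$\mathbb E\|S_\sigma\psi\|_2^2=\sum_j\|S_\sigma\chi_j\|_2^2\lesssim\rho^d\|S_\sigma\|_{\rm HS}^2\lesssim A_2^{-d}.$$

Fix signs that attain this bound, and negate them if necessary so that at least half are negative. Note that $\pi_0\ge1/(4\alpha_L)$. For a large constant $A_2$, the set where $\psi=-1$ and $|S_\sigma\psi|\le\pi_0/4$ has measure $\gtrsim1$.

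Let $m=t(1/2+\psi)$, with $t=\gamma\sigma^\beta$ small enough that $m$ is admissible. On that set, $m=-t/2$ but $S_\sigma m\ge t\pi_0/4$. Use $S_\sigma m$ as the reference lead of class 1. By (14), (16), (18) and Steps 1–2,

$$\mathbb E|Z_1-Z_2-S_\sigma m(x)|\lesssim r_N+V+\sigma/\sqrt D\lesssim\mathcal R^*.$$

*Step 4: $\mathcal R^*\gtrsim\varepsilon$.* Suppose $\varepsilon>0$. The off-diagonal entries of $B$ include both $0$ and $\varepsilon$. Any two pairs of classes either intersect or both intersect a third pair. Hence there are distinct classes $a,b,c$ with $B_{bc}-B_{ac}\ge\varepsilon/2$.

Take the constant task $(\eta_a,\eta_b,\eta_c)=(\frac38+t,\frac38-t,\frac14)$ with $t=\varepsilon/32$, and use the reference scores $(I+B)\eta$. Class $b$ leads the Bayes class $a$ by

$$\tfrac14(B_{bc}-B_{ac})-2t(1-B_{ab})\ge\varepsilon/16.$$

By (17) and (18), the actual lead differs from this by $O(\sigma^\beta+V+\sigma/\sqrt D)=O(\mathcal R^*)$ in mean.

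*Step 5: $\mathcal R^*\gtrsim\min(1,\sigma\sqrt{\log C/D})$.* By Step 4 we may assume $\varepsilon\le1/2$. Given the inputs, Sudakov's minoration gives $\mathbb E\max_c\nu_c\gtrsim\tau\sqrt{\log C/D}$. This maximum is nonnegative and has second moment $\lesssim\tau^2\log C/D$. By Paley–Zygmund and $\tau\ge\sigma/\alpha_L$, it exceeds $2t$ with probability $\gtrsim1$, where $t=\min(1,\gamma\sigma\sqrt{\log C/D})$.

Take $\eta_c=t\,\mathbf 1\{c=1\}+(1-t)/C$, and use the reference scores $\eta+\nu$. On the event above, another class leads class 1 by at least $t$. By (17), $\mathbb E|Z-\eta-\nu|_\infty\lesssim\sigma^\beta+V+\varepsilon\lesssim\mathcal R^*$.

Steps 2–5 prove the lower bound in (2). ∎

#### A.1.6 Proof of Proposition 1

Here $\sigma=0$, so $\omega_i=\ell_i$. We first show that

$$\mathbb E\sum_j\|\ell_j\|_2^2\lesssim1.\tag{21}$$

The harmonics of degree at most $1/h$ span a space of dimension $O(N)$, so they contribute $O(1)$ by Lemma 3. The other degrees contribute $\lesssim h^{d+1}\,\mathbb E\sum_j\|\ell_j\|_{\mathcal H}^2\lesssim1$, by (13) and (3).

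Since $\eta$ is noisy, there are classes $a\ne c$, a number $t>0$ and a set $\Omega$ of positive measure such that, on $\Omega$:

- $\eta_a$ exceeds every other class probability by at least $t$;
- $\eta_c\ge t$;
- any two values of $\eta$ differ by at most $1/4$ in $|\cdot|_1$.

Let $F(y)=(D_{cy}-D_{ay})/D_{ac}$ and $m=\sum_yF(y)\eta_y$. Then $|F|\le1$, $F(c)=-1$ and $\|m\|_{H^\beta}\le M$. Up to a positive factor, $Z_a-Z_c$ equals $\sum_j\ell_j(x)F(y_j)$ plus a centered Gaussian that is independent of the labels given the inputs.

Consider the following event. The test input $x$ lies in $\Omega$, and exactly one training input $x_i$ is within distance $h$ of it. Moreover, $x_i\in\Omega$, $\operatorname{dist}(x,x_i)\le\gamma h$ and $y_i=c$. By the Lebesgue density theorem and Fatou's lemma, its probability is bounded away from zero for large $N$. On this event $\delta_i\ge h/2$, so (13) and (8) give $\ell_i(x)\ge7/8$ if $\gamma$ is small.

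By (14), (21) and Markov's inequality, the probability stays bounded away from zero if we also require $|\mathcal Im(x)-m(x)|\le1/8$ and $\sum_j\ell_j(x)^2\le K$. Here $K$ is large and depends on $\eta$, but not on $N$ or the code.

Condition on such inputs and on $y_i=c$. Then $\sum_j\ell_j(x)F(y_j)$ has variance at most $K$ and mean

$$\mathcal Im(x)-\ell_i(x)\big(1+m(x_i)\big)\le m(x_i)+\tfrac38-\tfrac78\big(1+m(x_i)\big)\le-\tfrac38.$$

By Cantelli's inequality, it is negative with probability at least $9/(9+64K)$. The Gaussian term is negative with probability $1/2$. When both occur, class $a$ is not chosen, which costs at least $t$. None of these bounds depends on the code. ∎

#### A.1.7 Proof of Corollary 1

For part 1, Theorem 1 with $\varepsilon=0$ and $D\ge1$ gives $\mathcal R(\eta)\lesssim\sigma^\beta+\sigma\sqrt{\log C}+(N\sigma^d)^{-1/2}$. This falls below $\gamma_\eta$ when $\sigma$ is small and fixed and $N$ is large. Now apply Proposition 1.

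For part 2, the right side of (2) is $O(r_N)$ exactly when each of its four terms is. The first two terms determine the order of $\sigma$, and the other two give the conditions on $D$ and $\varepsilon$.

For part 3, the decreasing term $(N\sigma^d)^{-1/2}$ meets the two increasing terms at $\sigma=N^{-1/(2\beta+d)}$ and $\sigma=(D/(N\log C))^{1/(d+2)}$. The smaller of these values is at most 1 and minimizes (2) up to a constant. Substituting it gives the formula. ∎

### A.2 Limitation

The width tends to infinity before the sample size and code length grow, and we do not bound the width needed. The constants depend on the dimension and the depth. The cases $d=1$ and $\beta>2$ are not covered. The minimax rate needs an error scale matched to $N$ and $\beta$; for a small fixed hardware error scale, part 1 of Corollary 1 applies instead. All results are theoretical, and we report no experiments.
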